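# Gradient Sparsity Implies Function Sparsity: Dimension-Free Masks for Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse stochastic zeroth-order (SZO) methods perturb only the parameters selected by a mask. The usual justification is that gradients are nearly sparse. However, the large entries of a gradient move from point to point, while the mask stays in place. We prove that a fixed mask nevertheless suffices, without any convexity assumption. Suppose that every gradient of a continuously differentiable function on $[0,1]^n$ has $\ell_1$-norm at most $G$ and lies within $\ell_1$-distance $\eta$ of an $s$-sparse vector. Then there is one mask of size $(9G/\eta)^{O(s)}$, independent of $n$, such that no change of the remaining parameters alters the function by more than $8\eta$ anywhere. This size is optimal up to the constant in the exponent. If the gradients are exactly $s$-sparse, the function is computed exactly by adaptively reading $s(s+1)/2$ parameters, and this number is optimal for every $s$. Finally, for fixed sparsity and accuracy, $O(\log n)$ noisy function values suffice to find the mask and to reconstruct the whole objective uniformly.

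## 1 Introduction

Zeroth-order methods optimize a function from its values alone, at a cost that grows with the number $n$ of parameters. A popular remedy is to perturb only some parameters and to freeze or prune the others. Ohta et al. [18] proposed this for neural networks after observing that most gradient entries are close to zero throughout training. Fixed masks are now also used in zeroth-order fine-tuning of language models [14].

There is a gap between the observation and the method. *Gradient sparsity* says that few coordinates matter at each point. A fixed mask requires *function sparsity*: the same few coordinates must matter at all points. The analysis in [18] does not close this gap. The proof of its Lemma 3 identifies $\mathbb E[\langle\nabla f,\bar u\rangle\bar u]$ with $\nabla f$ for a masked Gaussian vector $\bar u$, but this expectation contains only the coordinates that the mask keeps. The frozen coordinates remain uncontrolled.

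One might expect that they cannot be controlled. The function $\max_i w_i$ is Lipschitz and has a 1-sparse gradient almost everywhere, yet none of its coordinates can be dropped.

The goal of this paper is to show that, for continuously differentiable functions, gradient sparsity does imply function sparsity. The implication holds in the uniform norm, with no dependence on $n$, and it tolerates dense gradient tails. The mask is explicit: it keeps the coordinates with the largest mean squared partial derivative. Freezing and pruning outside this mask are both nearly lossless on the entire domain.

We also determine the price. A fixed mask needs a size exponential in the sparsity $s$. For smooth functions with exactly sparse gradients, the optimal size at error $\epsilon$ is $\Theta_s((G/\epsilon)^{s-1})$. If coordinates may be selected adaptively, the exact worst-case answer is $s(s+1)/2$. Lastly, we give an SZO algorithm that finds the mask and then recovers the objective everywhere from sparse perturbations of a single point. Our results are theoretical, and we report no experiments.

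## 2 Related Work

High-dimensional zeroth-order optimization has treated the two notions of sparsity as separate assumptions [22]. Under sparse or compressible gradients, existing algorithms estimate the gradient anew at each step and find minima of convex functions or stationary points [3, 4, 13, 19]. The dependence on $n$ can be as low as $\log\log n$ per step [19]. Cai et al. [4] stress that the support may move, and point out that an argument in [3] needs it to be fixed. Recent mask selection rules are analyzed through the gradient energy that they retain [23]. Other work assumes from the outset that a few fixed coordinates or directions determine the function, and obtains global optimization [5] or uniform recovery [6]. We derive this second assumption from the first.

The closest structural result is due to Austin [2], who builds on Friedgut [10]. Austin shows that an $\ell_\infty$-Lipschitz function on the cube is close *in $L_1$* to a function of boundedly many coordinates, and uses $\max_iw_i$ to show that uniform approximation fails. An $L_1$ guarantee says little about optimization, since it may miss the minimizer and the whole search path. We identify the condition on the gradients under which uniform approximation holds.

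Our theorems have Boolean counterparts, with gradient sparsity in the role of sensitivity. Boolean functions of low sensitivity depend on few variables [20], are determined by their values on a Hamming ball [12], and have shallow decision trees [15]. Those results assume a bound on the effect of finite changes, whereas our assumption is infinitesimal.

We borrow several ideas. The scheme of bounding each relevant influence from below and their sum from above comes from [17, 20]. Lemma 2 combines the link between influences and $\ell_\infty$-enlargements [16] with color coding [1]. Theorem 2 adapts the standard quadratic bound for unambiguous certificates and the pointer construction of Göös, Pitassi and Watson [11]. Scoring coordinates through random subsets comes from junta testing [8], and bounding influences by mean squared derivatives comes from [21].

## 3 Sparse Gradients and Masks for Nonconvex Objectives

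We consider the objective $f(w)=\mathbb E_x[F(w,x)]$ on $Q_n=[0,1]^n$. Other boxes reduce to this one by rescaling. The algorithm observes values $F(w,x)$ for independent samples $x$, and we assume $|F(w,x)-f(w)|\le\sigma$.

The distance of a vector $g$ from being $s$-sparse is
$$\operatorname{tail}_s(g)=\min_{|S|\le s}\sum_{i\notin S}|g_i|.$$
For an integer $s\ge1$, let $\mathcal F(s,\eta,G)$ be the class of $C^1$ functions, on a cube of any dimension, that satisfy
$$\|\nabla f(w)\|_1\le G\quad\text{and}\quad\operatorname{tail}_s(\nabla f(w))\le\eta\qquad\text{for all }w.\tag{1}$$
The set $S$ may depend on $w$ in any way. The first condition hides no dimension factor: if $f$ is $L_0$-Lipschitz in the Euclidean norm, the second condition lets us take $G=\sqrt sL_0+\eta$.

A mask is a vector $m\in\{0,1\}^n$, and its size is the number of ones. With $\odot$ denoting the entrywise product, its error is
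$$\operatorname{err}(m)=\max\{|f(w)-f(w')|:\ w,w'\in Q_n,\ m\odot w=m\odot w'\}.$$
This bounds the loss from pruning the other parameters to zero, and from freezing them at any values.

Let $u$ be uniform on $Q_n$, and let $u^T$ be obtained by redrawing the coordinates in $T$ independently. The *influence* of $T$ is
$$I(T)=\mathbb E\big[(f(u)-f(u^T))^2\big],\qquad I_i=I(\{i\}).$$
For $0<\eta\le G$ we use the constants
$$\Lambda=G/\eta,\qquad K=\big\lceil2s\Lambda^2(9\Lambda)^{4s}\big\rceil,\qquad\tau=G^2/K.\tag{2}$$
If $K\ge n$, keeping $K$ coordinates means keeping all of them.

## 4 Analysis of Fixed and Adaptive Masks

Influences are averages, while the error of a mask is a maximum. Two things could separate them. Many individually weak coordinates could have a large joint effect, or a coordinate could matter only on a set of exponentially small volume. The following lemmas exclude both. All proofs are in the appendix.

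Lemma 1 shows that sparse perturbations of any point nearly reach the global minimum. In the language of [9], every initialization has a winning ticket of size $2s$ when the other parameters are frozen.

**Lemma 1.** *Let $h\in\mathcal F(s,\eta,G)$ with $\eta>0$ be defined on $Q_d$. For every $z\in Q_d$ there is $w\in Q_d$ with*
$$\|w-z\|_0\le2s\qquad\text{and}\qquad h(w)\le\min h+2\eta.$$

A union bound over the perturbed coordinates would now lose a factor $d^{2s}$. Lemma 2 avoids this loss. It trades large changes in a few coordinates for small changes in all coordinates.

**Lemma 2.** *Let $A\subseteq Q_d$ be compact and $k\ge1$. Suppose that every point of $Q_d$ differs from some point of $A$ in at most $k$ coordinates. Then for every $r>0$,*
$$\operatorname{vol}\{w\in Q_d:\operatorname{dist}_\infty(w,A)\le r\}\ \ge\ \big(e(1+1/r)\big)^{-k}.$$

Applying both lemmas to a difference of two copies of $f$ takes us from average effects to worst-case effects.

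**Lemma 3.** *Let $f\in\mathcal F(s,\eta,G)$ with $0<\eta\le G$. Every mask $m$ that keeps all coordinates with $I_i\ge\tau$ satisfies $\operatorname{err}(m)\le8\eta$.*

This yields our main result.

**Theorem 1 (fixed masks).** *Let $f\in\mathcal F(s,\eta,G)$ with $0<\eta\le G$. Let $m$ keep the $K$ coordinates with the largest values of $\mathbb E[(\partial_if(u))^2]$. Then, in every dimension $n$,*
$$|f(w)-f(w')|\le8\eta\qquad\text{whenever }m\odot w=m\odot w'.$$

If the gradients are exactly sparse, $\eta$ can be chosen as small as we like. Arbitrary accuracy is also available for Lipschitz functions with the compressible gradients of [4], whose sorted entries decay like $i^{-1/p}$ with $p<1$. There, $\eta=O(s^{1-1/p})$ for every $s$.

The tail condition is necessary. For the linear function $\langle g,w\rangle$, the best mask of size $s$ has error exactly $\operatorname{tail}_s(g)$. Together with Theorem 1, this gives a characterization.

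**Corollary 1.** *Let $\Gamma$ be a set of vectors, of any dimensions, that is bounded in $\ell_1$. The following are equivalent.*

1. *For every $\epsilon>0$ there is $k$ such that every $C^1$ function on a cube with all gradients in $\Gamma$ has a mask of size at most $k$ and error at most $\epsilon$.*
2. *$\sup_{g\in\Gamma}\operatorname{tail}_s(g)\to0$ as $s\to\infty$.*

Next we let the mask adapt to the point. A *decision tree* reads coordinates of $w$ one at a time. It chooses each coordinate, and its final output, as a function of the values read so far. Its depth is the largest number of coordinates that it reads.

**Theorem 2 (adaptive masks).** *Every $f\in C^1(Q_n)$ with $\|\nabla f(w)\|_0\le s$ for all $w$ is computed exactly by a decision tree of depth at most $s(s+1)/2$. For every $s\ge1$, some $C^\infty$ function with $s$-sparse gradients requires this depth.*

For fixed masks, in contrast, the exponential dependence on $s$ cannot be avoided.

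**Theorem 3 (size of fixed masks).** *Let $s\ge2$.*

*(a) For every integer $M\ge1$ and every $n\ge M^{s-1}+s-1$, there is a $C^\infty$ function in $\mathcal F(s,0,G)$ on $Q_n$ for which every mask of error less than $G/(5M)$ has size at least $M^{s-1}$.*

*(b) For $0<\epsilon\le G$, every $C^{s+1}$ function in $\mathcal F(s,0,G)$ has a mask of error at most $\epsilon$ and size at most $\frac{s(s+1)}2(4sG/\epsilon)^{s-1}$.*

Part (a) shows that the error $8\eta$ in Theorem 1 can require $\lfloor\Lambda/41\rfloor^{s-1}$ coordinates. Part (b) shows that $s-1$ is the exact exponent for smooth functions with exactly sparse gradients.

## 5 Algorithms for Finding and Using the Mask

### 5.1 Masking strategy

The mask in Theorem 1 is defined through derivatives. Algorithm 1 finds an equally good mask from function values. It perturbs random points on random sparse masks and credits the observed effect to every perturbed coordinate.

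> **Algorithm 1: Mask selection by sparse perturbations**
>
> 1. Input: mask size $K$ and number of rounds $N$. Set $\hat I=0\in\mathbb R^n$.
> 2. Repeat $N$ times:
>    - Draw $u,u'$ uniformly from $Q_n$, and $b\in\{0,1\}^n$ with independent Bernoulli$(1/K)$ entries.
>    - Set $v=u+b\odot(u'-u)$ and draw independent samples $x,x'$.
>    - Compute $D=\big(F(v,x)-F(u,x)\big)\big(F(v,x')-F(u,x')\big)$.
>    - Update $\hat I\leftarrow\hat I+(KD/N)\,b$.
> 3. Output: the mask $m$ of the $K$ largest entries of $\hat I$.

**Theorem 4.** *Let $f\in\mathcal F(s,\eta,G)$ with $0<\eta\le G$, and let $0<\delta<1/2$.*

*(a) With $N=\lceil32K^4(1+2\sigma/G)^4\ln(2n/\delta)\rceil$, Algorithm 1 uses $4N$ evaluations and returns a mask with $\operatorname{err}(m)\le8\eta$ with probability at least $1-\delta$.*

*(b) Let $P=(1+K\lceil\Lambda\rceil)^{4s}$. With at most $P\lceil1+2\sigma^2\eta^{-2}\ln(2P/\delta)\rceil$ further evaluations, all at points with at most $4s$ nonzero entries, one obtains a function $\hat f$ such that, with probability at least $1-2\delta$,*
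$$\max_{w\in Q_n}|\hat f(w)-f(w)|\le15\eta.$$

*(c) If $8\eta<G\le\sigma$, every algorithm that finds a mask of size at most $K$ and error at most $8\eta$ with probability at least $1/2$ needs at least $\log_2(n/(2K))$ evaluations.*

For $\sigma=O(G)$ and constant $\delta$, the total number of evaluations is
$$(9\Lambda)^{O(s)}\log n+(9\Lambda)^{O(s^2)}.$$
Afterwards, $f$ can be minimized to accuracy $30\eta$ over any closed subset of $Q_n$ with no further evaluations. Part (b) is a bound on evaluations; we do not claim that $\hat f$ is efficient to compute.

### 5.2 Optimization with pruning or freezing

An SZO method that runs on a fixed mask can only be expected to make $m\odot\nabla f$ small. For our masks, this also controls the full gradient.

**Corollary 2.** *Let $f\in\mathcal F(s,\eta,G)$ have an $L$-Lipschitz gradient, with $0<\eta\le L/64$. If $\operatorname{err}(m)\le8\eta$, then for all $w\in Q_n$,*
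$$\|\nabla f(w)\|_2\le\|m\odot\nabla f(w)\|_2+4\sqrt{sL\eta}+\eta.$$

A small gradient in the $K$-dimensional problem therefore gives a small gradient in the $n$-dimensional problem, whether the remaining parameters are pruned or frozen. Under assumption (1), this supplies the step that is missing in [18].

## 6 Conclusion

A continuously differentiable function with bounded and nearly sparse gradients is uniformly close to a function of boundedly many coordinates, however the support of the gradient moves. These coordinates can be found by sparse perturbations at a cost logarithmic in the dimension. Gradient sparsity thus justifies fixed masks. It does not justify fixed masks of size comparable to $s$: their worst-case size is exponential in $s$, while adaptive selection needs only quadratically many coordinates under exact sparsity.

We leave two questions open. One is whether decision trees of polynomial depth approximate functions whose gradients are only nearly sparse. The other is whether the exponent $s^2$ in the reconstruction bound can be lowered to $s$.

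## Appendix

### A Notation and standard facts

We write $[d]=\{1,\dots,d\}$ and $a_+=\max(a,0)$. The following facts are immediate from (1).

- Members of $\mathcal F(s,\eta,G)$ are $G$-Lipschitz in $\ell_\infty$.
- The class is preserved by fixing coordinates, permuting them, or adding unused ones.
- The difference of two members lies in $\mathcal F(2s,2\eta,2G)$.

Let $f=\sum_{S\subseteq[n]}f_S$ be the orthogonal Efron–Stein decomposition [7]. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Then $I(T)=2\sum_{S\cap T\ne\emptyset}\mathbb E[f_S^2]$, and therefore
$$\max_{i\in T}I_i\le I(T)\le\sum_{i\in T}I_i.\tag{3}$$
The Poincaré inequality $\operatorname{Var}(\varphi)\le\pi^{-2}\int_0^1(\varphi')^2$ on $[0,1]$ gives
$$I_i\le\tfrac2{\pi^2}\,\mathbb E[(\partial_if(u))^2]\le\tfrac14\,\mathbb E[(\partial_if(u))^2],\qquad\sum_iI_i\le G^2/4.\tag{4}$$

### B Proof for Lemma 1

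Let $w^*$ minimize $h$ and put $\theta=\eta/s$. We grow a box from the point $w^*$ to the whole cube and track a penalized minimum of Hopf–Lax type:
$$V(t)=\min_{v\in Q_d}\Big\{h\big((1-t)w^*+tv\big)+\theta t\|v-z\|_1\Big\},\qquad0\le t\le1.$$
The function $V$ is continuous, and $V(0)=\min h$.

Fix $t<1$ and a minimizer $v$. Put $w=(1-t)w^*+tv$ and $g=\nabla h(w)$. Choose $S$ with $|S|\le s$ and $\sum_{i\notin S}|g_i|\le\eta$. Let $y\in Q_d$ equal $w^*$ on $S$ and $z$ outside $S$. Then
$$\langle g,y-w^*\rangle\le\eta,\qquad\|y-z\|_1\le s.$$
For small $a>0$, the point $v'=(tv+ay)/(t+a)$ lies in $Q_d$ and satisfies
$$(1-t-a)w^*+(t+a)v'=w+a(y-w^*),\qquad(t+a)\|v'-z\|_1\le t\|v-z\|_1+as.$$
Using $v'$ in the definition of $V(t+a)$ gives
$$V(t+a)\le V(t)+a(\eta+\theta s)+o(a)=V(t)+2\eta a+o(a).$$
So the upper right Dini derivative of the continuous function $V$ is at most $2\eta$ on $[0,1)$. It follows that $V(1)\le\min h+2\eta$.

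Now let $w$ attain $V(1)$, that is, let it minimize $h+\theta\|\cdot-z\|_1$ over $Q_d$. Then $h(w)\le\min h+2\eta$. If $w_i\ne z_i$, moving $w_i$ towards $z_i$ is feasible and lowers the penalty at rate $\theta$. Optimality therefore forces $|\partial_ih(w)|\ge\theta$. By (1), at most $s+\eta/\theta=2s$ coordinates have this property. ∎

### C Proof for Lemma 2

For $C\subseteq[d]$ and a compact set $B\subseteq Q_d$, define two compact subsets of $Q_d$:

- $H_C(B)$ consists of the points obtained from a point of $B$ by changing at most one coordinate in $C$ arbitrarily.
- $N_C(B)$ consists of the points obtained from a point of $B$ by changing each coordinate in $C$ by at most $r$.

We first show that
$$\operatorname{vol}H_C(B)\le(1+1/r)\operatorname{vol}N_C(B).\tag{5}$$
This is trivial for empty $C$. Otherwise, by Fubini's theorem over the coordinates outside $C$, it suffices to treat $C=[d]$ and $B\ne\emptyset$.

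Let $\varphi(w)=(1-\operatorname{dist}_\infty(w,B)/r)_+$. This function is $1/r$-Lipschitz in $\ell_\infty$, so $\|\nabla\varphi\|_1\le1/r$ almost everywhere. It vanishes on the relatively open complement of $N_C(B)$.

If $w\in H_C(B)\setminus N_C(B)$, then $\varphi$ takes both values $0$ and $1$ on the line through $w$ in some coordinate direction $i$. The integral of $|\partial_i\varphi|$ along that line is then at least $1$. Summing over directions and integrating over $w$ gives
$$\operatorname{vol}\big(H_C(B)\setminus N_C(B)\big)\le\sum_i\int_{Q_d}|\partial_i\varphi|\le\frac1r\operatorname{vol}N_C(B).$$
This proves (5).

Let $C_1,\dots,C_k$ partition $[d]$. Operations on disjoint sets of coordinates commute, so $k$ applications of (5) give
$$\operatorname{vol}H_{C_1}\cdots H_{C_k}(A)\le(1+1/r)^k\operatorname{vol}N_{C_1}\cdots N_{C_k}(A)=(1+1/r)^k\operatorname{vol}N_{[d]}(A).$$

Finally, assign each coordinate to one of the $k$ classes independently and uniformly. A given $w\in Q_d$ differs from some point of $A$ in at most $k$ coordinates. These fall into distinct classes with probability at least $k!/k^k\ge e^{-k}$, and in that case $w\in H_{C_1}\cdots H_{C_k}(A)$. The expected volume on the left is therefore at least $e^{-k}$. ∎

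### D Proof for Lemma 3

Suppose that $m\odot w'=m\odot w''$ and $f(w')-f(w'')>8\eta$. Let $T$ be the set of coordinates that $m$ drops.

*A small block has a large effect.* Fix the coordinates outside $T$ at their common values, and apply Lemma 1 to this restriction of $f$ with $z=w'_T$. We obtain a point $w$ that differs from $w'$ only on a set $B\subseteq T$ with $|B|\le2s$, and that satisfies $f(w)\le f(w'')+2\eta$. Hence $f(w)-f(w')<-6\eta$.

*The effect persists on a set of dimension-free volume.* For $a,b\in[0,1]^B$ and $y\in[0,1]^{[n]\setminus B}$, define
$$h(a,b,y)=f(a,y)-f(b,y).$$
As a function of all three arguments, $h$ belongs to $\mathcal F(2s,2\eta,2G)$, and $\min h<-6\eta$. By Lemma 1, every point of its domain differs in at most $4s$ coordinates from a point of $A=\{h\le-2\eta\}$.

Within $\ell_\infty$-distance $r=\eta/(2G)$ of $A$ we have $h\le-\eta$. Lemma 2 and $\Lambda\ge1$ now give
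$$I(B)=\mathbb E[h^2]\ge\eta^2\big(e(1+2\Lambda)\big)^{-4s}\ge\eta^2(9\Lambda)^{-4s}.$$

*Contradiction.* Every $i\in B$ has $I_i<\tau$. By (3) and (2),
$$I(B)<2s\tau=2sG^2/K\le\eta^2(9\Lambda)^{-4s}.$$
The two bounds on $I(B)$ are incompatible. ∎

### E Proof for Theorem 1 and Corollary 2

The numbers $\mathbb E[(\partial_if(u))^2]$ sum to at most $G^2$. Every one of them outside the largest $K$ is thus at most $G^2/K=\tau$. By (4), every dropped coordinate has $I_i\le\tau/4$. Lemma 3 now proves Theorem 1.

For Corollary 2, let $i$ be a dropped coordinate and put $t=4\sqrt{\eta/L}\le1/2$. At least one of the points $w\pm te_i$ lies in $Q_n$. Smoothness and the bound on the mask error give
$$t\,|\partial_if(w)|\le8\eta+Lt^2/2=16\eta,$$
so $|\partial_if(w)|\le4\sqrt{L\eta}$. The dropped entries among the $s$ largest entries of $\nabla f(w)$ therefore have Euclidean norm at most $4\sqrt{sL\eta}$. The other dropped entries have norm at most $\eta$. ∎

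### F Proof for Theorem 2

*Upper bound.* We first prove the following claim. If $\nabla f(z)$ has support $S$ with $|S|=s$, then $\nabla f$ is constant on the fiber $\Phi_z=\{w\in Q_n:w_S=z_S\}$.

The set $Z=\{w\in\Phi_z:\nabla f(w)=\nabla f(z)\}$ is closed and nonempty. Let $w\in Z$. By continuity, the partial derivatives in $S$ are nonzero on a small box around $w$, intersected with $Q_n$. By sparsity, all other partial derivatives vanish there. On that box, $f$ and hence $\nabla f$ depend only on the coordinates in $S$. Thus $Z$ is open in $\Phi_z$. Since $\Phi_z$ is connected, the claim follows.

We now use induction on $s$, for all dimensions at once. For $s=0$ the function is constant. If no gradient has $s$ nonzero entries, the induction hypothesis applies directly. Otherwise, choose $z$ and $S$ as in the claim and read the coordinates in $S$.

Whatever values are read, the restriction of $f$ to the remaining coordinates has $(s-1)$-sparse gradients. If it did not, some $\nabla f(z')$ would have a support of size $s$ disjoint from $S$. The fibers $\Phi_z$ and $\Phi_{z'}$ would then intersect. At a common point the gradient would equal both $\nabla f(z)$ and $\nabla f(z')$, which is impossible.

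The depth is therefore at most $s+(s-1)s/2=s(s+1)/2$.

*Lower bound.* We use a pointer function as in [11], in which each column checks only half of the other columns. Put $a=\lceil s/2\rceil$ and $d=\lfloor s/2\rfloor$. Arrange
$$n=a(2d+1)=s(s+1)/2$$
coordinates in a grid with rows $r\in[a]$ and columns $c\in\mathbb Z_{2d+1}$.

Use the symbols $\mathsf 0$, $\mathsf 1$, and one *pointer* for each $\pi\in[a]^d$. Give each symbol $\alpha$ a smooth function $\varphi_\alpha$ on $[0,1]$ and a point $p_\alpha$ with $\varphi_\alpha(p_\alpha)=1$, such that the closed supports are pairwise disjoint. Define
$$f(w)=\sum_{c,r,\pi}\ \varphi_\pi(w_{r,c})\prod_{r'\ne r}\varphi_{\mathsf 1}(w_{r',c})\prod_{j=1}^d\varphi_{\mathsf 0}(w_{\pi_j,c+j}).$$

Each term involves $a+d=s$ coordinates. Any two terms require different symbols in some cell:

- If they have the same column, they disagree on the position or the value of the pointer.
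- If they have different columns, these can be written as $c$ and $c+j$ with $j\in[d]$. The first term requires a $\mathsf 0$ in column $c+j$, where the second term requires symbols other than $\mathsf 0$ in every cell.

The terms thus have disjoint closed supports, and $\nabla f$ is $s$-sparse everywhere.

An adversary answers each read with $p_{\mathsf 1}$, except that it answers $p_{\mathsf 0}$ for the last unread cell of a column. Suppose that the tree stops while some cell $(r,c)$ is unread. Complete all other cells by the same rule. Then every other column contains a $p_{\mathsf 0}$, and every other cell of column $c$ holds $p_{\mathsf 1}$.

Setting $w_{r,c}=p_{\mathsf 0}$ gives $f=0$, since no cell holds a pointer. Setting $w_{r,c}=p_\pi$, where $\pi$ lists the rows of the zeros in columns $c+1,\dots,c+d$, gives $f=1$. So the tree must read all $n$ cells. ∎

### G Proof for Theorem 3

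*(a)* Divide $[0,1]^{s-1}$ into $M^{s-1}$ cubical cells of side $1/M$. For each cell center $c$, let $\beta_c$ be the convolution of
$$y\mapsto\tfrac G2\Big(\tfrac9{20M}-\|y-c\|_\infty\Big)_+$$
with a smooth probability density supported in the $\ell_\infty$-ball of radius $1/(40M)$. Then $\beta_c$ is supported in the interior of its cell, and
$$0\le\beta_c\le G/4,\qquad\|\nabla\beta_c\|_1\le G/2,\qquad\beta_c(c)\ge\tfrac G2\cdot\tfrac{17}{40M}\ge\tfrac G{5M}.$$

Give each cell its own coordinate $w_c$ and set $f(y,w)=\sum_c\beta_c(y)w_c$. Each gradient has at most $s$ nonzero entries and $\ell_1$-norm at most $G$. At $y=c$, changing $w_c$ from $0$ to $1$ changes $f$ by at least $G/(5M)$. A mask with smaller error must therefore keep every $w_c$.

*(b)* Every nonempty open subset of the cube contains a point at which $\|\nabla f\|_0$ is maximal within that subset. Near such a point the support of $\nabla f$ is constant, so $f$ depends on at most $s$ coordinates there. All mixed partial derivatives in $s+1$ distinct coordinates thus vanish on a dense set, and by continuity everywhere. By integration, so do all mixed finite differences in $s+1$ distinct coordinates.

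Put $\gamma=\epsilon/(2s)$ and $r=\gamma/(2G)\le1/2$. Let $J$ be the set of coordinates $i$ such that changing $w_i$ alone can change $f$ by more than $\gamma$.

For $i\in J$, choose values $a,b$ of that coordinate such that $h(y)=f(a,y)-f(b,y)$ exceeds $\gamma$ at some point. Since $h$ is $2G$-Lipschitz in $\ell_\infty$, it is positive on a product of intervals $Y_j\subseteq[0,1]$ of length $r$.

Generate a uniform $y$ as follows. Independently draw $y_j'$ uniformly from $Y_j$, $y_j''$ uniformly from $[0,1]\setminus Y_j$, and a bit $\xi_j$ from Bernoulli$(r)$. Set $y_j=y_j'$ if $\xi_j=1$, and $y_j=y_j''$ otherwise.

Given $y'$ and $y''$, the value $h(y)$ is a multilinear polynomial in $\xi$. It is nonzero at the all-ones vector. Its coefficients are mixed differences of $h$, so its degree is at most $s-1$. Fix the bits outside a monomial of maximal degree arbitrarily. The polynomial stays nonzero, so some assignment of the at most $s-1$ remaining bits gives a nonzero value. Hence $\Pr[h(y)\ne0]\ge r^{s-1}$.

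Whenever $h(y)\ne0$, the tree of Theorem 2 must read coordinate $i$ on the input $(w_i,y)$. Counting the expected number of reads on a uniform input gives $|J|\,r^{s-1}\le s(s+1)/2$. This is the claimed bound on the size.

To bound the error, let $w'$ and $w''$ agree on $J$. Apply Lemma 1, with any $\eta>0$, to the restriction of $f$ to the other coordinates. It gives a point $w$ with $f(w)\le f(w'')+2\eta$ that differs from $w'$ in at most $2s$ coordinates, all outside $J$. Hence $f(w')-f(w'')\le2s\gamma+2\eta$. Letting $\eta\to0$ shows that the mask of $J$ has error at most $\epsilon$. ∎

### H Proof for Theorem 4

*(a)* In each round, $\mathbb E[D\mid u,u',b]=(f(v)-f(u))^2$ and $|D|\le(G+2\sigma)^2$. Let $T$ contain each $j\ne i$ independently with probability $1/K$. Then $\mathbb E\hat I_i=\mathbb E\,I(T\cup\{i\})$, so (3) and (4) give
$$I_i\le\mathbb E\hat I_i\le I_i+\frac{G^2}{4K}=I_i+\frac\tau4.$$
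By Hoeffding's inequality and the choice of $N$,
$$\Pr\big[|\hat I_i-\mathbb E\hat I_i|>\tau/4\big]\le2\exp\Big(-\frac{N\tau^2}{32K^2(G+2\sigma)^4}\Big)\le\frac\delta n.$$

With probability at least $1-\delta$, no coordinate has such a deviation. In that case $I_i\ge\tau$ implies $\hat I_i\ge3\tau/4$, which in turn implies $I_i\ge\tau/4$. By (4), at most $K$ coordinates satisfy the last inequality. The $K$ largest scores thus include every coordinate with $I_i\ge\tau$, and Lemma 3 applies.

*(b)* Assume that part (a) succeeded. Let $J$ be the set of kept coordinates, and let $f_J$ be the restriction of $f$ to $[0,1]^J$ with all other coordinates set to zero. Then $f_J\in\mathcal F(s,\eta,G)$, and $|f(w)-f_J(w_J)|\le8\eta$ for all $w$.

Let $\mathcal P$ consist of the points of $[0,1]^J$ that have at most $4s$ nonzero entries, each a multiple of $1/\lceil\Lambda\rceil$. Then $|\mathcal P|\le P$. At each point of $\mathcal P$, average $\lceil1+2\sigma^2\eta^{-2}\ln(2P/\delta)\rceil$ evaluations. By Hoeffding's inequality, all averages are within $\eta$ of $f_J$ with probability at least $1-\delta$.

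Choose any $\tilde f\in\mathcal F(s,\eta,G)$ on $[0,1]^J$ that is within $\eta$ of all averages. On the above event such a function exists, because $f_J$ is one. Put $\hat f(w)=\tilde f(w_J)$.

The function $h=\tilde f-f_J$ lies in $\mathcal F(2s,2\eta,2G)$ and satisfies $|h|\le2\eta$ on $\mathcal P$. Every point with at most $4s$ nonzero entries is within $\ell_\infty$-distance $\eta/(2G)$ of $\mathcal P$, so $|h|\le3\eta$ at all such points. Lemma 1, applied to $h$ and to $-h$ with $z=0$, gives $|h|\le3\eta+4\eta$ everywhere. Hence $|\hat f-f|\le15\eta$.

*(c)* For $i\in[n]$, let $F(w,x)=G\cdot\mathbf 1[x\le w_i]$ with $x$ uniform on $[0,1]$. Then $f(w)=Gw_i$, and a successful mask must keep $i$.

Fix the samples and the internal randomness of the algorithm. If it makes at most $q$ evaluations, it has at most $2^q$ possible outputs, since every answer is binary. These outputs together keep at most $2^qK$ coordinates. For a uniformly random $i$, the success probability is thus at most $2^qK/n$. It can reach $1/2$ only if $q\ge\log_2(n/(2K))$. ∎
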